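# Proximal point algorithm on Banach spheres without delta-continuity: an asymptotic error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm for lower semicontinuous spherically convex functions on the unit sphere of a reflexive, strictly convex and smooth Banach space $E$. The step sizes have divergent sum, and the initial point lies at an angle less than $\pi/2$ from a minimiser. With no delta-continuity assumption on the duality mapping, we prove that the asymptotic centres of all subsequences of the iterates project onto one minimiser, and we bound their angle from it. When $E$ is uniformly convex and uniformly smooth, we determine the exact worst-case angle over problems whose minimisers lie within an angle $\theta$ of the initial point, for all $\theta$ up to a positive constant $\theta_E$. Among such spaces, the algorithm always delta-converges to a minimiser exactly when $E$ has Kalton's property (M). In $L^p[0,1]$ with $1<p<\infty$ and $p\ne2$, the worst-case angle has order $\theta$ as $\theta\to0$, and the iterates may have no delta-limit.

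*Keywords:* Banach sphere, proximal point algorithm, delta-convergence, duality mapping, property (M)

*2020 MSC:* 47J25, 46B20, 90C25

## 1. Introduction

The proximal point algorithm approximates a zero of a maximal monotone operator by applying its resolvents one after another. Rockafellar [14] showed that in a Hilbert space the iterates converge weakly to a zero, if there is one and the step sizes are bounded away from zero. Güler [2] showed that norm convergence can fail even for convex minimisation. In Banach spaces, Kamimura, Kohsaka and Takahashi [6] obtained weak convergence under weak sequential continuity of the duality mapping $J$. For CAT(1) spaces, where $\Delta$-convergence takes the place of weak convergence, see [4, 7].

Kimura and Sudo developed spherical projections, delta-convergence and resolvents on unit spheres of Banach spaces [8, 9, 10]. In [10] they proved convergence of the function values and of the projections of the iterates onto the set of minimisers. For the iterates themselves, the best result known to us is the following. The terminology is recalled in Section 2.

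**Theorem 1.1** (Sudo [17, Theorem 3.3])**.** *Let $E$ be uniformly convex and uniformly smooth, and let $X\subset S_E$ be nonempty, admissible, closed and spherically convex. Suppose that $JX$ is spherically convex and that $J$ is sequentially delta-continuous on $X$. Let $f$ be proper, lower semicontinuous and spherically convex on $X$, with $\operatorname{Min}f\neq\emptyset$. If $x_1\in X$, $r_n>0$ and $\sum_n r_n=\infty$, then the sequence given by*
$$x_{n+1}=\operatorname*{Argmin}_{y\in X}\bigl(r_nf(y)-\langle y,Jx_n\rangle\bigr)\tag{1.1}$$
*delta-converges to $x_0=\lim_n\Pi_{\operatorname{Min}f}x_n$.*

We ask what the algorithm does when the hypotheses on $J$ are removed. The answer is expressed by the angle between the weak limits of $y_n$ and $Jy_n$ for unit vectors $y_n$. Suprema of this angle define two quantities $\omega(X)$ and $\omega_E(\theta)$, neither of which refers to the algorithm.

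- Theorem 3.2 holds in every reflexive, strictly convex and smooth space, for every closed spherically convex $X$, provided that $x_1$ lies at an angle less than $\pi/2$ from some minimiser. The asymptotic centre $z$ of any subsequence satisfies $\Pi_{\operatorname{Min}f}z=x_0$ and $\rho(x_0,Jz)\le\omega(X)$. Theorem 1.1 is contained in the case $\omega(X)=0$.
- For uniformly convex and uniformly smooth $E$ and $0<\theta\le\theta_E$, Theorem 4.2 shows that $\omega_E(\theta)$ is exactly the worst value of $\rho(x_0,Jz)$ when all minimisers lie within the angle $\theta$ of $x_1$. This holds for each prescribed sequence of step sizes with divergent sum.
- For the same spaces, Theorem 5.1 shows that the error always vanishes if and only if $E$ has property (M). Theorem 5.2 gives two-sided estimates in $L^p$, $p\neq2$, and shows that Theorem 1.1 becomes false if delta-continuity alone is deleted.

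The lower bounds come from a construction of orbits with approximately prescribed weak cluster points. Its underlying idea is to turn slowly into one new direction after another. This idea is familiar from the Hilbert space examples of Hundal [3] and Kopecká and Paszkiewicz [12]; see also [1, 2]. Here it is carried out for general norms, spherically convex functions and given step sizes.

## 2. Preliminaries

Throughout, $E$ is a real, reflexive, strictly convex and smooth Banach space with unit sphere $S_E$. We write $\rightharpoonup$ for weak convergence, $\mathbb R_+=[0,\infty[$, and $\hat w=w/\|w\|$ for $w\ne0$.

The duality mapping $J$ is a norm-to-weak continuous bijection of $S_E$ onto $S_{E^*}$, and $J\hat w$ is the derivative of the norm at $w$. For $x,y\in S_E$, the equality $\langle x,Jy\rangle=1$ holds only when $x=y$. If $E$ is uniformly smooth, then $J$ is uniformly continuous on $S_E$ and
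$$\mu(t):=\sup\{\|x+d\|+\|x-d\|-2\mid x\in S_E,\ \|d\|\le t\}=o(t)\quad(t\downarrow0).$$

We use the following notions from [8, 9, 10]. Put $\rho(x,g)=\arccos\langle x,g\rangle$ for $x\in S_E$ and $g\in S_{E^*}$. A set $X\subset S_E$ is *admissible* if $\rho(x,Jy)<\pi/2$ for all $x,y\in X$. It is *spherically convex* if it contains
$$tx\oplus(1-t)y:=\frac{tx+(1-t)y}{\|tx+(1-t)y\|}$$
whenever $x,y\in X$, $y\neq-x$ and $0<t<1$. A function $f\colon X\to\,]-\infty,\infty]$ is *spherically convex* if $f(tx\oplus(1-t)y)\le tf(x)+(1-t)f(y)$ for all such $x,y,t$.

An *asymptotic centre* of $\{y_n\}\subset S_E$ is a minimiser of $\limsup_n\rho(\cdot,Jy_n)$ on $S_E$. The sequence *delta-converges* to $y$ if each subsequence has $y$ as its only asymptotic centre. The mapping $J$ is *sequentially delta-continuous on $X$* if $\{Jy_n\}$ delta-converges to $Jy$ whenever $\{y_n\}\subset X$ delta-converges to $y\in X$.

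**Lemma 2.1.** *Let $C\subset S_E$ be nonempty, closed and spherically convex.*

(i) *If $y_n\in C$ and $y_n\rightharpoonup w\ne0$, then $\hat w\in C$.*

(ii) *If $h\in E^*$ and $s=\sup_C\langle\cdot,h\rangle>0$, then $h$ has a unique maximiser on $C$. Every maximising sequence converges to it weakly, and strongly if $E$ is uniformly convex.*

*Proof.* The cone $\mathbb R_+C$ is closed and convex, hence weakly closed. This gives (i).

If $w\in\mathbb R_+C$, $\|w\|\le1$ and $\langle w,h\rangle=s$, then $s/\|w\|\le s$, so $\|w\|=1$. Thus each weak cluster point of a maximising sequence is a maximiser. The midpoint of two maximisers also has norm one, so they coincide. Finally, in a uniformly convex space, weak convergence of unit vectors to a unit vector is strong. □

For $h=Jx$, the maximiser in (ii) is the *spherical projection* $\Pi_Cx$. The next lemma is a spherical counterpart of the dual description of $\Delta$-convergence by Solimini and Tintarev [16].

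**Lemma 2.2.** *Let $\{y_n\}\subset S_E$, and let $D$ be the closed convex hull of the weak cluster points of $\{Jy_n\}$.*

(i) *If $0\notin D$, then the unique asymptotic centre of $\{y_n\}$ is $J^{-1}\hat h_0$, where $h_0$ is the element of least norm in $D$.*

(ii) *The sequence delta-converges to $y$ if and only if every weak cluster point of $\{Jy_n\}$ is a positive multiple of $Jy$.*

*Proof.* The asymptotic centres are the maximisers on $S_E$ of
$$m(y)=\liminf_n\langle y,Jy_n\rangle=\min_{h\in D}\langle y,h\rangle.$$
Put $z=J^{-1}\hat h_0$. For $y\ne z$ we have $m(y)\le\langle y,h_0\rangle<\|h_0\|$. Since $E^*$ is smooth, minimality of $\|h_0\|$ gives $\langle z,h-h_0\rangle\ge0$ on $D$. Hence $m(z)=\|h_0\|$, which proves (i).

If all weak cluster points are positive multiples of $Jy$, then $m(y)>0$, and (i) shows that $y$ is the only asymptotic centre of each subsequence. Conversely, let $\{y_n\}$ delta-converge to $y$, and let $Jy_{n_i}\rightharpoonup h$. If $h=0$, every point is an asymptotic centre of $\{y_{n_i}\}$. So $h\ne0$, and (i) gives $\hat h=Jy$. □

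A *cluster pair* of $\{y_n\}$ is a weak limit of a subsequence of $\{(y_n,Jy_n)\}$. Let $G(X)$ be the set of all cluster pairs of sequences in $X$. For $h\ne0$, put $\angle(w,h)=\rho(\hat w,\hat h)$ if $w\ne0$, and $\angle(0,h)=\pi/2$. Define
$$\omega(X)=\sup\{\angle(w,h)\mid(w,h)\in G(X),\ h\ne0\}.$$

**Lemma 2.3.** *We have $\omega(X)=0$ if $X$ is compact. The same holds if $JX$ is closed and spherically convex and $J$ is sequentially delta-continuous on $X$. Moreover, $\omega(S_E)=0$ if and only if $J$ is sequentially delta-continuous on $S_E$.*

*Proof.* For compact $X$, every element of $G(X)$ has the form $(y,Jy)$.

In the second case, let $y_n\in X$, $y_n\rightharpoonup w$ and $Jy_n\rightharpoonup h\neq0$. By Lemma 2.1 in $E^*$, $\hat h=Jy$ for some $y\in X$. Then $\{y_n\}$ delta-converges to $y$, so $\{Jy_n\}$ delta-converges to $Jy$. By Lemma 2.2 in $E^*$, $w$ is a positive multiple of $y$. Thus $\angle(w,h)=0$.

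Taking $X=S_E$ gives one half of the last assertion. The other half follows from Lemma 2.2(ii), applied in $E$ and in $E^*$. □

Suppose now that $E$ is uniformly convex, and put
$$\beta_E=\sup\bigl(\{0\}\cup\{\|h\|\mid(0,h)\in G(S_E)\}\bigr),\qquad\theta_E=\arccos\beta_E.$$
Then $\theta_E>0$. Indeed, let $u,v_n\in S_E$, $v_n\rightharpoonup0$ and $Jv_n\rightharpoonup h$. Eventually $\|u-v_n\|\ge1/2$, so $1+\langle u,Jv_n\rangle\le\|u+v_n\|\le2-\delta$, where $\delta>0$ depends only on $E$. Hence $\|h\|\le1-\delta$.

For $0<\theta\le\theta_E$, define
$$\omega_E(\theta)=\sup\{\angle(w,h)\mid(w,h)\in G(S_E),\ w\ne0,\ \langle\hat w,h\rangle>\cos\theta\}.$$

## 3. Proximal point algorithm

A *problem* is a triple $(X,f,x_1)$ in which:

- $X\subset S_E$ is closed and spherically convex;
- $f$ is proper, lower semicontinuous and spherically convex on $X$;
- $x_1\in X$, and $\rho(u,Jx_1)<\pi/2$ for some $u\in\operatorname{Min}f$.

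The angle condition is automatic if $X$ is admissible and $f$ has a minimiser. A problem is *regular* if $f$ is real-valued and Lipschitz and has exactly one minimiser. By *step sizes* we always mean positive numbers $r_n$ with $\sum_nr_n=\infty$. The sequence (1.1) is called the *orbit*.

We first extend the resolvent of [10] to this setting.

**Lemma 3.1.** *Let $(X,f,x)$ be a problem and $r>0$. Then $rf-\langle\cdot,Jx\rangle$ has a unique minimiser $x^+$ on $X$. The number $c=\langle x^+,Jx\rangle$ is positive, and*
$$r\bigl(f(y)-f(x^+)\bigr)\ge\langle y,Jx\rangle-c\langle y,Jx^+\rangle\qquad(y\in X,\ y\ne-x^+).\tag{3.1}$$

*Proof.* Take $u\in\operatorname{Min}f$ with $\langle u,Jx\rangle>0$. Choose a minimising sequence with $y_n\rightharpoonup w$ and $f(y_n)\to a$. Comparison with $u$ gives $\langle w,Jx\rangle\ge\langle u,Jx\rangle>0$. Lemma 2.1(i), applied to the sets $\{f\le a+\varepsilon\}$, gives $\hat w\in X$ and $f(\hat w)\le a$. Since $\langle\hat w,Jx\rangle\ge\langle w,Jx\rangle$, the point $\hat w$ is a minimiser.

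Let $x^+$ be any minimiser. Comparison with $u$ gives $c>0$. For $y_t=ty\oplus(1-t)x^+$, minimality and spherical convexity give
$$\langle y_t-x^+,Jx\rangle\le rt\bigl(f(y)-f(x^+)\bigr).$$
The derivative of $y_t$ at $t=0$ is $y-\langle y,Jx^+\rangle x^+$, so (3.1) follows. If $y$ is also a minimiser, then $\langle y,Jx\rangle>0$, so $y\ne-x^+$. Now (3.1) gives $\langle y,Jx^+\rangle\ge1$, that is, $y=x^+$. □

**Theorem 3.2.** *Let $E$ be reflexive, strictly convex and smooth. Let $\{x_n\}$ be the orbit of a problem $(X,f,x_1)$ with step sizes $\{r_n\}$. Then the following hold.*

(i) *$f(x_{n+1})-\inf f(X)=o\bigl(1/\sum_{i=1}^nr_i\bigr)$.*

(ii) *$\{\Pi_{\operatorname{Min}f}x_n\}$ converges weakly to some $x_0\in\operatorname{Min}f$, and strongly if $E$ is uniformly convex.*

(iii) *Every subsequence of $\{x_n\}$ has a unique asymptotic centre $z$, and*
$$\Pi_{\operatorname{Min}f}z=x_0,\qquad\rho(x_0,Jz)\le\omega(X).$$

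(iv) *If $\omega(X)=0$, then $\{x_n\}$ delta-converges to $x_0$. Moreover, $\liminf_n\langle x_n,Jx_0\rangle>0$ and $x_n/\langle x_n,Jx_0\rangle\rightharpoonup x_0$.*

(v) *If $E$ is uniformly convex, $0<\theta\le\theta_E$, and $\rho(u,Jx_1)<\theta$ for all $u\in\operatorname{Min}f$, then every $z$ in (iii) satisfies $\rho(x_0,Jz)\le\omega_E(\theta)$.*

*Proof.* Put $M=\operatorname{Min}f$, $c_n=\langle x_{n+1},Jx_n\rangle$, $d_n=f(x_{n+1})-\inf f(X)$ and $R_n=\sum_{i\le n}r_i$. If $y\in M$ and $\langle y,Jx_n\rangle>0$, then $y\neq-x_{n+1}$, and (3.1) gives
$$r_nd_n+\langle y,Jx_n\rangle\le c_n\langle y,Jx_{n+1}\rangle\le\langle y,Jx_{n+1}\rangle.\tag{3.2}$$
By induction the orbit is well defined, and $\sum_nr_nd_n\le1$.

Comparing $x_{n+1}$ with $x_n$ in (1.1) shows that $\{d_n\}$ is nonincreasing. Hence $d_n\to0$. For $m<n$ we have $R_nd_n\le R_md_n+\sum_{i>m}r_id_i$. Letting $n\to\infty$ and then $m\to\infty$ proves (i).

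Put $p_n=\Pi_Mx_n$ and $s_n=\langle p_n,Jx_n\rangle$. By (3.2),
$$0<s_n\le\langle p_n,Jx_m\rangle\le s_m\qquad(m\ge n).$$
Let $s=\lim_ns_n$, and let $D$ be the closed convex hull of the weak cluster points of $\{Jx_n\}$. Each $h\in D$ satisfies $\langle y,h\rangle\le s$ on $M$ and $\langle p_n,h\rangle\ge s_n$. Thus $\{p_n\}$ is a maximising sequence on $M$ for every $h\in D$. Lemma 2.1(ii) proves (ii). It also shows that $x_0$ is the maximiser on $M$ of every $h\in D$, with $\langle x_0,h\rangle=s>0$.

In particular, $0\notin D$. By Lemma 2.2, each subsequence has a unique asymptotic centre $z$, and $Jz=\hat h_0$ for some $h_0\in D$. Hence $\Pi_Mz=x_0$.

Let $(w,h)$ be a cluster pair of $\{x_n\}$. If $w\ne0$, then (i) and Lemma 2.1(i), applied to sublevel sets, give $\hat w\in M$. Therefore $\rho(x_0,\hat h)\le\angle(w,h)$. This also holds for $w=0$, since $\rho(x_0,\hat h)<\pi/2$ in all cases. For $0\le\gamma\le\pi/2$, the set $\{h\mid\langle x_0,h\rangle\ge\|h\|\cos\gamma\}$ is closed and convex. It follows that
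$$\rho(x_0,Jz)\le\sup\{\angle(w,h)\mid(w,h)\text{ is a cluster pair of }\{x_n\}\}.\tag{3.3}$$
This proves (iii).

If $\omega(X)=0$, then $z=x_0$ for every subsequence. Every cluster pair then satisfies $\hat h=Jx_0$, $w\ne0$ and $\hat w=x_0$. This proves (iv).

In the situation of (v), every cluster pair has $\|h\|\ge s>\cos\theta\ge\beta_E$, so $w\ne0$. Then $\hat w\in M$, and (3.2) gives $\langle\hat w,h\rangle\ge\langle\hat w,Jx_1\rangle>\cos\theta$. Thus (v) follows from (3.3). □

Under the hypotheses of Theorem 1.1, $JX$ is closed because $J^{-1}$ is continuous. Lemma 2.3 then gives $\omega(X)=0$, so Theorem 1.1 follows from (ii) and (iv).

## 4. Sharpness of the error bound

In this section and the next, $E$ is uniformly convex and uniformly smooth.

**Theorem 4.1.** *Fix step sizes $\{r_n\}$, $u\in S_E$, $\beta\in\,]\beta_E,1[$ and $\varepsilon>0$. Let $Y$ be a closed subspace of $E$. Let $(w_i,h_i)\in G(S_E\cap Y)$, $1\le i\le I$, be such that each $w_i$ is a positive multiple of $u$ and $\langle u,h_i\rangle=\beta$.*

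*Then there is a regular problem with $X\subset Y$, $\operatorname{Min}f=\{u\}$ and $\langle u,Jx_1\rangle>\beta-\varepsilon$, whose orbit has, for each $i$, a cluster pair $(w,h)$ with*
$$\|w-w_i\|\le\varepsilon,\qquad\|h-h_i\|\le\varepsilon.$$

*Proof.* For each $i$, fix a sequence in $S_E\cap Y$ which converges weakly to $w_i$ and whose image under $J$ converges weakly to $h_i$. Call it the $i$th target sequence. Replacing $Y$ by the closed span of these sequences, we may assume that $Y$ is separable.

Write $\ell(x)=\langle u,Jx\rangle$. Choose $\eta\in\,]0,\varepsilon]$ so small that $\beta_E<\beta-\eta$, $\beta+\eta<1$, and, for $y,z\in S_E$,
$$1-\langle z,Jy\rangle\le\frac{4\eta}{1-\beta-\eta}\quad\Longrightarrow\quad\|z-y\|\le\varepsilon,\quad\|Jz-Jy\|\le\varepsilon.\tag{4.1}$$
This is possible by uniform convexity and the uniform continuity of $J$.

*Step 1: a subspace.* Let $\{\phi_m\}$ be dense in $Y^*$. Let $Z_m$ be the common kernel in $Y$ of $Ju,\phi_1,\dots,\phi_m$. Then $\bigcap_mZ_m=\{0\}$, and any bounded sequence with $v_m\in Z_m$ is weakly null. We claim that, for some $Z=Z_m$ and some $\kappa\in\,]0,1/3]$,
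$$x\in S_E\cap(\mathbb Ru+Z),\quad\ell(x)\ge\beta-\eta\quad\Longrightarrow\quad\langle x,Ju\rangle\ge3\kappa.\tag{4.2}$$

Otherwise there are unit vectors $y_m=t_mu+v_m$ with $v_m\in Z_m$, $\ell(y_m)\ge\beta-\eta$ and $-1\le t_m<1/m$. Pass to a subsequence with $t_m\to t\le0$. The convex function $s\mapsto\|y_m+su\|$ has slope at least $\beta-\eta>0$ on $\mathbb R_+$. So the weakly null vectors $v_m'=y_m-tu$ satisfy $\|v_m'\|\ge1$ and $\ell(\hat v_m')\ge\beta-\eta$. This contradicts $\beta-\eta>\beta_E$.

*Step 2: a family of functions.* Put $k=1/\kappa\ge3$ and $C=\{x\in S_E\mid\langle x,Ju\rangle\ge2\kappa\}$. The set $C$ is closed and spherically convex.

Let $A$ be a subset of the closed unit ball of $E^*$ which contains $0$ and whose elements vanish at $u$. Define
$$P_A(v)=\sup_{a\in A}\langle v,a\rangle,\qquad F_A(v)=\frac{P_A(v)^k}{(\langle v,Ju\rangle-\kappa)^{k-1}},$$
the latter on the half-space $\langle v,Ju\rangle>\kappa$. The function $s^k/t^{k-1}$ is convex for $s\ge0$, $t>0$, and is nondecreasing in $s$. Hence $F_A$ is convex. Moreover, on this half-space,
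$$F_A(\hat v)\le F_A(v)\quad\text{if }\|v\|\le1.\tag{4.3}$$
Indeed, with $s=\langle v,Ju\rangle$ we have $F_A(\lambda v)=P_A(v)^k\lambda^k(\lambda s-\kappa)^{1-k}$. The derivative of $\lambda^k(\lambda s-\kappa)^{1-k}$ has the sign of $\lambda s-1$, which is nonpositive for $1\le\lambda\le1/\|v\|$.

Consequently $F_A$ is spherically convex on $C$. It is also nonnegative and Lipschitz on $C$, and $F_A(u)=0$.

*Step 3: finite-dimensional models.* In Step 4 we shall fix $x_1\in S_E\cap(\mathbb Ru+Z)$ with $\ell(x_1)>\beta-\eta$. A *model* $(V,A)$ consists of a finite set $A$ as in Step 2 and a finite-dimensional subspace $V\subset\mathbb Ru+Z$ containing $u$ and $x_1$. Its orbit is that of $(C\cap V,F_A,x_1)$. Its *cone* is $K=\{v\in V\mid P_A(v)=0\}$, so its set of minimisers is $K\cap C$. Every model has the following four properties.

**(A)** *The sequence $\{\ell(x_n)\}$ is nondecreasing, $\langle x_n,Ju\rangle\ge3\kappa$, and $\{x_n\}$ converges in norm to some $z\in K\cap C$.*

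The first two assertions follow from (3.2) and (4.2). The third follows from Theorem 3.2(iv), because $C\cap V$ is compact. We call $z$ the limit of the model.

**(B)** *For all $y\in K\cap C$ and $N\ge1$,*
$$\ell(z)\le\ell(x_N)+k^2\bigl(1-\langle y,Jx_N\rangle\bigr).$$

Put $x=x_{n+1}$, $\nu(s)=\|x+su\|$ and $\gamma(s)=(x+su)/\nu(s)$. By (A), $\gamma(s)\in C\cap V$ for small $|s|$. Also
$$F_A(\gamma(s))=\frac{P_A(x)^k}{\nu(s)\bigl(\langle x,Ju\rangle+s-\kappa\nu(s)\bigr)^{k-1}},\qquad\nu'(0)=\ell(x).$$
The derivative of $r_nF_A(\gamma(s))-\langle\gamma(s),Jx_n\rangle$ vanishes at $s=0$. With $c_n=\langle x,Jx_n\rangle$, this gives
$$c_n\ell(x)-\ell(x_n)=r_nF_A(x)\left(\ell(x)+\frac{(k-1)(1-\kappa\ell(x))}{\langle x,Ju\rangle-\kappa}\right)\le k^2r_nF_A(x).$$
Put $q_n=\langle y,Jx_n\rangle$. If $q_N<1/2$, then (B) is trivial. Otherwise, for $n\ge N$, (3.2) gives $q_n\ge1/2$ and
$$\begin{aligned}\ell(x_{n+1})-\ell(x_n)&\le k^2r_nF_A(x_{n+1})+(1-c_n)\\&\le k^2\bigl(r_nF_A(x_{n+1})+(1-c_n)q_{n+1}\bigr)\le k^2(q_{n+1}-q_n).\end{aligned}$$
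Summation proves (B).

**(C)** *If $P_A(x_1)=0$, the orbit is constant. Otherwise $P_A(x_n)>0$ for all $n$.*

The first assertion is clear. Suppose that $P_A(x_{n+1})=0$, and put $y_t=tx_n\oplus(1-t)x_{n+1}$. Then $F_A(y_t)=O(t^k)$. Differentiating at $t=0$ as in Lemma 3.1 gives $1-c_n\langle x_n,Jx_{n+1}\rangle\le0$. Hence $x_n=x_{n+1}$, and (C) follows by induction.

**(D)** *If $e\in Z$ is annihilated by $A$ and by $Jx_1,\dots,Jx_N$, then the orbit of $(V+\mathbb Re,A)$ also begins with $x_1,\dots,x_N$.*

Fix $n<N$, and put $x=x_{n+1}$ and $\Phi=r_nF_A-\langle\cdot,Jx_n\rangle$. Let $y=v+se\in C\setminus\{x\}$, where $v\in V$. Then
$$\langle v,Ju\rangle\ge2\kappa,\qquad\Phi(v)=\Phi(y),\qquad\langle v,Jx\rangle=\langle y,Jx\rangle<1.$$
So, for small $t>0$, the vector $v_t=(1-t)x+tv$ satisfies $\|v_t\|<1$, $\hat v_t\in C\cap V$ and $\langle v_t,Jx_n\rangle>0$. By (4.3) and convexity,
$$\Phi(x)\le\Phi(\hat v_t)\le\Phi(v_t)\le(1-t)\Phi(x)+t\Phi(y).$$
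Thus $x$ still minimises $\Phi$ on the larger set, which proves (D).

*Step 4: the induction.* Let $Z'\subset Z$ be a closed subspace of finite codimension in $Y$. The distance to $Z'$ tends to zero along every weakly null sequence in $Y$. Hence, given $j\ge1$ and the index $i\equiv j\pmod I$, we can choose $y_j\in S_E\cap(\mathbb Ru+Z')$ such that:

- $|\ell(y_j)-\beta|<\eta$;
- $y_j$ is within $1/j$ of a term, of index at least $j$, of the $i$th target sequence.

Put $e_j=y_j-\langle y_j,Ju\rangle u\in Z'$. Since $0<\ell(y_j)<1$, we have $e_j\ne0$. Whichever subspaces $Z'$ are used,
$$(y_j,Jy_j)\rightharpoonup(w_i,h_i)\quad\text{along }j\equiv i\pmod I.\tag{4.4}$$

We construct models $(V_j,A_j)$, with $V_j=\operatorname{span}\{u,e_1,\dots,e_j\}$ and $A_1\subset A_2\subset\cdots$, and integers $1=N_1<N_2<\cdots$. Writing $\{x_n\}$ for the orbit of the $j$th model and $z_j$ for its limit, we require the following.

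1. The cone of $(V_j,A_j)$ is $\mathbb Ru+\mathbb R_+e_j$.
2. $\|x_{N_j}-z_j\|<1/j$ and $\ell(z_j)+k^2(1-\langle z_j,Jx_{N_j}\rangle)<\beta+\eta$.
3. The orbit of $(V_{j+1},A_{j+1})$ begins with $x_1,\dots,x_{N_j}$, and $P_{A_{j+1}}(x_n)=P_{A_j}(x_n)$ for $1<n\le N_j$.

Choose $y_1$ with $Z'=Z$ and set $x_1=y_1$. Take $A_1=\{0,a\}$, where $\|a\|\le1$, $\langle u,a\rangle=0$ and $\langle e_1,a\rangle<0$. The orbit is constant, and conditions 1 and 2 hold.

Given the $j$th model, choose $y_{j+1}$ with $Z'$ equal to the common kernel in $Z\cap Z_{j+1}$ of $A_j$ and $Jx_1,\dots,Jx_{N_j}$. Then $e_{j+1}\notin V_j$. Otherwise both $e_{j+1}$ and $-e_{j+1}$ would lie in $\mathbb Ru+\mathbb R_+e_j$, forcing $e_{j+1}\in\mathbb Ru\cap Z=\{0\}$.

For $0\le t\le\pi$, put
$$b_t=(\sin t)e_j-(\cos t)e_{j+1},\qquad K_t=\mathbb Ru+\{\lambda b_s\mid\lambda\ge0,\ t\le s\le\pi\}.$$
The model $(V_{j+1},A_j)$ has cone $K_0$. By (D), its orbit begins with $x_1,\dots,x_{N_j}$. By (B) with $y=z_j$, the inequality $\ell(x_{N_j})\le\ell(z_j)$ and condition 2, its limit $z'$ satisfies $\ell(z')<\beta+\eta$.

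We now shrink the cone from $K_0$ to $K_\pi=\mathbb Ru+\mathbb R_+e_{j+1}$ in $m\geq2$ moves of size $\delta=\pi/m$. Since $u,e_j,e_{j+1}$ are linearly independent, there is a constant $\Gamma$, independent of $t$ and $m$, such that every unit vector of $K_{t-\delta}$ is within $\Gamma\delta$ of $K_t$. Assume that $2\Gamma\delta\le\kappa$.

Suppose that the current model $(V_{j+1},A)$ has cone $K_{t-\delta}$, orbit $\{x_n\}$ and limit $z$. Choose $N\ge N_j$ such that
$$\|Jx_N-Jz\|\le\delta^2\quad\text{and}\quad P_A(x_n)>0\quad(1<n\le N).$$
If $P_A(x_1)>0$, any large $N$ will do, by (C). The case $P_A(x_1)=0$ can occur only when $j=1$, since $x_1\notin\mathbb Ru+\mathbb R_+e_j$ for $j\ge2$. In that case the orbit is constant, and we take $N=1$.

By the Hahn–Banach theorem, there is $a\in E^*$ with $\langle u,a\rangle=0$, $\langle e_j,a\rangle=-\cos t$ and $\langle e_{j+1},a\rangle=-\sin t$. Then $\langle b_s,a\rangle=\sin(t-s)$. Add $\lambda a$ to $A$, where $\lambda>0$ is so small that $\|\lambda a\|\le1$ and $\lambda\langle x_n,a\rangle\le P_A(x_n)$ for $1<n\le N$. The new cone is $K_t$. The objective function has not decreased anywhere and is unchanged at $x_2,\dots,x_N$. So the orbit is unchanged up to time $N$.

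Take $v\in K_t$ with $\|v-z\|\le\Gamma\delta$. Then $\|\hat v-z\|\le\kappa$, so $\hat v\in K_t\cap C$ by (A). Since $\|2z-v\|\ge2-\langle v,Jz\rangle$ and $\|v\|\ge1/2$,
$$1-\langle\hat v,Jz\rangle\le\frac{\|v\|+\|2z-v\|-2}{\|v\|}\le2\mu(\Gamma\delta).$$
By (B), the limit $z^+$ of the new model satisfies
$$\ell(z^+)\le\ell(z)+k^2\bigl(2\mu(\Gamma\delta)+\delta^2\bigr).$$
The total increase over the $m$ moves is therefore at most $k^2\bigl(2m\mu(\Gamma\pi/m)+\pi^2/m\bigr)$. This tends to zero, so we may take $m$ for which it is less than $\beta+\eta-\ell(z')$.

Let $(V_{j+1},A_{j+1})$ be the last model. Conditions 1 and 3 hold, and $\ell(z_{j+1})<\beta+\eta$. A sufficiently large $N_{j+1}$ then gives condition 2.

*Step 5: the limiting problem.* Let $W$ be the closure of $\bigcup_jV_j$. Put $X=C\cap W$, $A=\bigcup_jA_j$ and $f=F_A|_X$. By condition 3, the orbits of the models stabilise term by term to a sequence $\{x_n\}$.

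Fix $n$. For large $j$ we have $f(x_{n+1})=F_{A_j}(x_{n+1})$, while $f\ge F_{A_j}$ on $X$. Thus $x_{n+1}$ minimises $r_nf-\langle\cdot,Jx_n\rangle$ on $C\cap\bigcup_jV_j$. This set is dense in $X$: move a point of $X$ slightly towards $u$, and then approximate it by unit vectors of $\bigcup_jV_j$. By continuity, $\{x_n\}$ is the orbit of $(X,f,x_1)$.

Suppose that $x\in X$ and $f(x)=0$. We have $W=V_j+T_j$, where $T_j$ is the closed span of $\{e_l\mid l>j\}$. The subspace $T_j$ lies in $Z_j$ and is annihilated by $A_j$. Condition 1 gives $x\in\mathbb Ru+\mathbb R_+e_j+T_j$. Hence $x-\langle x,Ju\rangle u\in Z_j$ for all $j$, and so $x=u$. The problem is therefore regular, with $\operatorname{Min}f=\{u\}$.

Finally, by condition 1 we can write $z_j=\lambda y_j+su$ with $\lambda\ge0$. Applying $Jz_j$ gives $1\le\lambda+s\ell(z_j)$. Both $\ell(z_j)$ and $\ell(y_j)$ lie within $\eta$ of $\beta$, so
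$$\langle z_j,Jy_j\rangle=\lambda+s\ell(y_j)\ge1-2\eta|s|.$$
Also $\lambda\ge|s|-1$ and $\lambda-|s|\ell(y_j)\le1$, whence $|s|\le2/(1-\beta-\eta)$. By (4.1), $\|z_j-y_j\|\le\varepsilon$ and $\|Jz_j-Jy_j\|\le\varepsilon$. Since $\|x_{N_j}-z_j\|\to0$, the conclusion follows from (4.4), the uniform continuity of $J$ and the weak lower semicontinuity of norms. □

**Theorem 4.2.** *Let $E$ be uniformly convex and uniformly smooth, let $0<\theta\le\theta_E$, and fix any step sizes. With $x_0$ as in Theorem 3.2,*
$$\sup\rho(x_0,Jz)=\omega_E(\theta).$$
*The supremum is taken over all problems with $\rho(u,Jx_1)<\theta$ for every $u\in\operatorname{Min}f$, and over all asymptotic centres $z$ of subsequences of their orbits. It is unchanged if only regular problems are allowed.*

*Proof.* The upper bound is Theorem 3.2(v). For the lower bound, let $(w,h)\in G(S_E)$ with $w\neq0$ and $\beta=\langle\hat w,h\rangle>\cos\theta$. If $\beta=1$, then $\angle(w,h)=0$ and there is nothing to prove.

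Otherwise apply Theorem 4.1 with $u=\hat w$ and $0<\varepsilon<\beta-\cos\theta$. We obtain a regular problem with $x_0=u$ and $\rho(u,Jx_1)<\theta$. A subsequence of $\{Jx_n\}$ converges weakly to some $h'$ with $\|h'-h\|\le\varepsilon$. By Lemma 2.2, the corresponding asymptotic centre satisfies $Jz=\hat h'$. As $\varepsilon\to0$, $\rho(u,\hat h')$ tends to $\angle(w,h)$. □

## 5. Property (M) and Lebesgue spaces

Following Kalton [5], $E$ has *property (M)* if
$$\limsup_n\|x+v_n\|=\limsup_n\|y+v_n\|$$
whenever $\|x\|=\|y\|$ and $v_n\rightharpoonup0$. The equivalence of (a) and (b) below is in the spirit of Sims's description of Opial's condition by the duality mapping [15].

**Theorem 5.1.** *For a uniformly convex and uniformly smooth space $E$, the following are equivalent.*

(a) *$E$ has property (M).*

(b) *$J$ is sequentially delta-continuous on $S_E$.*

(c) *For all step sizes, the orbit of every problem delta-converges to a minimiser.*

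(d) *For one sequence of step sizes, the orbit of every regular problem delta-converges to its minimiser.*

*Proof.* (a)⇒(b). Let $y_n\in S_E$, $y_n\rightharpoonup w$ and $Jy_n\rightharpoonup h\ne0$. The function $\tau(x)=\limsup_n\|x+y_n-w\|$ depends only on $\|x\|$. It satisfies $\tau(w)=1$ and $\tau(x)\ge1+\langle x-w,h\rangle$.

If $w=0$, the inequality $\|y_n-x\|\le1+\mu(\|x\|)-\langle x,Jy_n\rangle$ gives
$$1+\langle x,h\rangle\le\tau(x)=\tau(-x)\le1+\mu(\|x\|)-\langle x,h\rangle$$
for all $x$. This forces $h=0$, so in fact $w\ne0$. Now $\langle x,h\rangle\le\langle w,h\rangle$ whenever $\|x\|=\|w\|$, which means that $\angle(w,h)=0$. Lemma 2.3 gives (b).

(b)⇒(c) follows from Lemma 2.3 and Theorem 3.2(iv), and (c)⇒(d) is trivial.

(d)⇒(a). We may assume that $E$ is infinite-dimensional. Theorem 4.2 gives $\omega_E(\theta_E)=0$.

Let $W$ be a two-dimensional subspace, and let $\{v_n\}\subset S_E$ be weakly null. Pass to a subsequence for which $\tau(x)=\lim_n\|x+v_n\|$ exists on $W$. The function $\tau$ is convex and $1$-Lipschitz, with $\tau(0)=1$ and $\tau(x)\ge\max\{\|x\|,1-\|x\|\}\ge1/2$.

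Fix $x\in W$. Any cluster pair of the normalised vectors $x+v_n$ has the form $(x/\tau(x),h)$, and
$$0\le\tau(x+d)-\tau(x)-\langle d,h\rangle\le\tau(x)\mu(3\|d\|)\qquad(d\in W).$$
Thus $\tau$ is differentiable at $x$, with derivative $h|_W$. In particular, $\|\tau'(0)\|\le\beta_E$.

For $u\in S_W$ and $0\le\beta\le1$, put
$$\sigma_\beta(u)=\inf_{t\ge0}\bigl(\tau(tu)-\beta t\bigr).$$
We claim that $\sigma_\beta$ is constant on $S_W$ if $\beta_E<\beta<1$. In this range the infimum is attained at some $t_u\in\,]0,1/(1-\beta)]$, so $\sigma_\beta$ is Lipschitz. The functional $h$ associated with $x=t_uu$ satisfies $\langle u,h\rangle=\beta$. Since $\omega_E(\theta_E)=0$, we get $h=\beta Ju$. Therefore, as $u'\to u$ in $S_W$,
$$\sigma_\beta(u')-\sigma_\beta(u)\le\tau(t_uu')-\tau(t_uu)=t_u\beta\langle u'-u,Ju\rangle+o(\|u'-u\|)\le o(\|u'-u\|).$$
Along a Lipschitz parametrisation of $S_W$, the derivative of $\sigma_\beta$ thus vanishes wherever it exists. This proves the claim.

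Next we show that $\beta_E=0$. Suppose not, and fix $t>0$ with $\mu(t)\le\beta_Et/2$. For small $\eta>0$, choose a weakly null $\{v_n\}\subset S_E$ and $u\in S_E$ with $\lim_n\langle u,Jv_n\rangle>\beta_E-\eta>0$. Take $W\ni u$ and $\beta=\beta_E+\eta<1$. Since $\tau(su)\ge1+s(\beta_E-\eta)$ for $s\ge0$,
$$\sigma_\beta(u)\ge1-\frac{2\eta}{1-\beta}.$$
On the other hand,
$$\sigma_\beta(-u)\le\tau(-tu)-\beta t\le2+\mu(t)-\tau(tu)-\beta t\le1-\frac{\beta_Et}{2}.$$
For small $\eta$ these contradict the claim.

Return to arbitrary $W$ and $\{v_n\}$. Since $\beta_E=0$, the convex function $t\mapsto\tau(tu)$ has all its slopes on $\mathbb R_+$ in $[0,1]$. Hence
$$\tau(tu)=\sup_{0\le\beta\le1}\bigl(\sigma_\beta(u)+\beta t\bigr)\qquad(t\ge0).$$
As $\sigma_\beta(u)$ is finite and concave in $\beta$, the endpoints may be omitted. By the claim, $\tau(x)$ depends only on $\|x\|$.

Now let $\|x\|=\|y\|$, and let $\{e_n\}$ be weakly null. Every subsequence has a further subsequence along which $\|x+e_n\|-\|y+e_n\|\to0$. This is trivial when $\|e_n\|\to0$, and follows from the preceding paragraph by scaling when $\|e_n\|$ has a positive limit. Thus (a) holds. □

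For $1<p<\infty$, the space $\ell^p$ has property (M), because $\limsup_n\|x+v_n\|^p=\|x\|^p+\limsup_n\|v_n\|^p$ for weakly null $\{v_n\}$. So every orbit in $\ell^p$ delta-converges to a minimiser. In [17, Example 2.3], delta-continuity in $\ell^p$ is recorded for particular sets of nonnegative sequences.

The spaces $L^p$ behave differently.

**Theorem 5.2.** *Let $E=L^p[0,1]$, where $1<p<\infty$, $p\ne2$ and $1/p+1/q=1$.*

(i) *There are constants $m_p>0$ and $M_p\ge1$, with $M_p\to1$ as $p\to2$, such that for $0<\theta\le\theta_E$,*
$$\sec^q\omega_E(\theta)-1\ge m_p(\sec^q\theta-1),\qquad\sec\omega_E(\theta)-1\le\Bigl(1-\frac1{M_p}\Bigr)(\sec\theta-1).$$

(ii) *For any step sizes, there are $X$, $f$ and $x_1$ satisfying every hypothesis of Theorem 1.1 except delta-continuity, such that the orbit does not delta-converge to any point.*

*Proof.* Let $u=2^{1/p}\mathbf 1_{[0,1/2]}$. Let $\xi$ be $1$-periodic, equal to $2$ on $[0,1/3[$ and to $-1$ on $[1/3,1[$. Put $v_n(t)=\lambda\xi(2nt)\mathbf 1_{]1/2,1]}(t)$, where $\lambda>0$ is chosen so that $\|v_n\|=1$. Then $v_n\rightharpoonup0$, while
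$$Jv_n\rightharpoonup g=\tfrac13\lambda^{p-1}(2^{p-1}-2)\mathbf 1_{]1/2,1]}\ne0.$$
In particular, $\theta_E<\pi/2$. For $\alpha,\gamma>0$ with $\alpha^p+\gamma^p=1$, the unit vectors $\alpha u\pm\gamma v_n$ have the cluster pairs
$$(\alpha u,h_\pm),\qquad h_\pm=\alpha^{p-1}Ju\pm\gamma^{p-1}g.\tag{5.1}$$
With $\beta=\langle u,h_\pm\rangle=\alpha^{p-1}$, we have $\sec^q\angle(\alpha u,h_\pm)=1+\|g\|^q(\beta^{-q}-1)$. Letting $\beta\downarrow\cos\theta$ gives the lower estimate, with $m_p=\|g\|^q$.

For the upper estimate we use the approximate symmetry of Bregman distances of powers; compare [11, 13]. Put
$$d_p(s,t)=\frac{|s|^p}p+\frac{|t|^p}q-s|t|^{p-1}\operatorname{sgn}t,\qquad M_p=\sup_{s\ne t}\frac{d_p(s,t)}{d_p(t,s)}.$$
The quotient is homogeneous of degree zero. By Taylor's formula, giving it the value $1$ at $s=t$ makes it jointly continuous in $p$ and in $(s,t)$ on the unit circle. It equals $1$ when $p=2$. Hence $M=M_p$ is finite and tends to $1$ as $p\to2$. Integration gives
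$$1-\langle x,Jy\rangle\le M(1-\langle y,Jx\rangle)\qquad(x,y\in S_E).$$

Let $y_n\in S_E$ and $(y_n,Jy_n)\rightharpoonup(w,h)$, with $w\neq0$ and $\beta=\langle\hat w,h\rangle>\cos\theta$. Put $c=\cos\angle(w,h)=\beta/\|h\|>0$. Apply the last inequality to $(\hat w,y_n)$ and to $(y_n,J^{-1}\hat h)$, and let $n\to\infty$. We obtain
$$1-\beta\le M(1-\|w\|),\qquad1-c\|w\|\le M(1-\beta/c).$$
Eliminating $\|w\|$ gives $(1-c)(M+c)\le(1-\beta)(M^2-c^2)/M$. Thus $M(1-c)\le(1-\beta)(M-c)$, or equivalently
$$\frac1c-1\le\Bigl(1-\frac1M\Bigr)\Bigl(\frac1\beta-1\Bigr).$$
This shows that $\omega_E(\theta)<\pi/2$ and completes the proof of (i).

For (ii), put $t_0=(2/3)^{1/p}$ and
$$Y=\{tu+v\mid t\in\mathbb R,\ v=0\text{ on }[0,1/2]\},\qquad X=\{x\in S_E\cap Y\mid\langle x,Ju\rangle\ge t_0\}.$$
The set $JX$ consists of the unit vectors $sJu+v^*$ with $s\ge t_0^{p-1}$ and $v^*=0$ on $[0,1/2]$. So $X$ and $JX$ are closed and spherically convex. Hölder's inequality gives $\langle x,Jy\rangle\ge2/3-1/3>0$ for $x,y\in X$, so $X$ is admissible.

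In (5.1), take $\beta=\alpha^{p-1}>\max\{\beta_E,t_0^{p-1}\}$. Apply Theorem 4.1 to the two pairs with $\varepsilon<\beta-t_0^{p-1}$, and call the resulting problem $(X',f',x_1)$. Its orbit lies in $Y$ and satisfies $\langle u,Jx_n\rangle>t_0^{p-1}$, so it lies in $X$.

Define $f=f'$ on $X\cap X'$ and $f=\infty$ on $X\setminus X'$. This function is proper, lower semicontinuous and spherically convex, has the minimiser $u$, and generates the same orbit. Since $h_+$ and $h_-$ are linearly independent, for small $\varepsilon$ the sequence $\{Jx_n\}$ has two linearly independent weak cluster points. By Lemma 2.2(ii), $\{x_n\}$ has no delta-limit. □

## 6. Conclusion

Theorem 1.1 is a case of zero error in an estimate that holds on the sphere of every reflexive, strictly convex and smooth Banach space. In uniformly convex and uniformly smooth spaces, the worst-case error for initial angles below $\theta\le\theta_E$ equals $\omega_E(\theta)$. Neither a prescribed choice of step sizes nor a restriction to Lipschitz functions with one minimiser reduces it. In these spaces, the error vanishes for all problems exactly under property (M).

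The necessity statement concerns all problems on a given sphere, including those on non-admissible sets. We do not claim that delta-continuity is necessary on each individual set $X$, and we do not determine the exact worst-case error for $\theta>\theta_E$.

## References

[1] H. H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. **56** (2004), 715–738.

[2] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[3] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[4] T. Kajimura and Y. Kimura, *The proximal point algorithm with a general perturbation on geodesic spaces*, Results Appl. Math. **27** (2025), Paper No. 100618.

[5] N. J. Kalton, *M-ideals of compact operators*, Illinois J. Math. **37** (1993), 147–169.

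[6] S. Kamimura, F. Kohsaka and W. Takahashi, *Weak and strong convergence theorems for maximal monotone operators in a Banach space*, Set-Valued Anal. **12** (2004), 417–429.

[7] Y. Kimura and F. Kohsaka, *The proximal point algorithm in geodesic spaces with curvature bounded above*, Linear Nonlinear Anal. **3** (2017), 133–148.

[8] Y. Kimura and S. Sudo, *Fixed point theory on Banach spheres*, Topol. Methods Nonlinear Anal. **64** (2024), 655–673.

[9] Y. Kimura and S. Sudo, *Delta-convergence and sequential delta-compactness on Banach spheres*, Lett. Nonlinear Anal. Appl. **3** (2025), 85–102.

[10] Y. Kimura and S. Sudo, *Resolvent operators for spherically convex functions on Banach spheres*, Thai J. Math. **23** (2025), 225–236.

[11] S. Kindermann, *A note on the approximate symmetry of Bregman distances*, arXiv:1808.06790.

[12] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math. **219** (2017), 271–286.

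[13] M. Nilsson and P. Giselsson, *The symmetry coefficient of positively homogeneous functions*, arXiv:2504.18296.

[14] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.

[15] B. Sims, *A support map characterization of the Opial conditions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **9** (1985), 259–264.

[16] S. Solimini and C. Tintarev, *Concentration analysis in Banach spaces*, Commun. Contemp. Math. **18** (2016), 1550038.

[17] S. Sudo, *Proximal point algorithm for convex minimisation on Banach spheres*, Lett. Nonlinear Anal. Appl. **4** (2026), 127–136.
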